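# On the identifiability of Archimedean copulas in competing risks models with one unspecified margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two dependent event times are observed through their minimum and its cause. One margin is known, the other is unspecified, and the copula is Archimedean with an unknown generator $\varphi$. We show that the copula and the unspecified margin are identifiable in the infinite-dimensional class of smooth generators for which $|\varphi'|$ is log-convex. This class contains the Clayton, Frank and Ali–Mikhail–Haq families. Neither covariates nor a Koziol–Green condition are needed, and a counterexample shows that smoothness alone is not enough. For Archimedean survival copulas we obtain a necessary and sufficient condition.

## 1 Introduction

In a competing risks study, several causes can end the observation of a subject, and only the first to act is seen. A cancer patient, for instance, dies either of the tumour (time $X$) or of another cause (time $Y$), and the record consists of
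$$Z:=X\wedge Y\quad\text{and}\quad\Delta:=\mathbf 1_{X\le Y}.\tag{1.1}$$
The distribution $F_Y$ may be available from life tables, while little is known about $F_X$ or about the dependence between the risks. We ask whether both can be recovered from the law of $(Z,\Delta)$ without a parametric model for either.

Some restriction is unavoidable. Tsiatis (1975) showed that the observations do not determine the joint law of $(X,Y)$, and Crowder (1991) showed that this persists when both margins are given. A known copula identifies the margins (Zheng and Klein, 1995; Rivest and Wells, 2001). With two free margins, however, the data cannot select a copula even within the Archimedean class (Wang, 2012).

Our starting point is Theorem 3.1 of Schwarz, Jongbloed and Van Keilegom (2013). For known $F_Y$, it identifies $F_X$ and an Archimedean copula under three restrictions. The generators are bounded, they form an ordered one-parameter family, and $Z$ is independent of $\Delta$, as in the Koziol–Green model. Later work treats parametric copula families with two parametric margins (Czado and Van Keilegom, 2023), with one restricted margin (Wang, 2023; Lo and Wilke, 2024), or with a Cox model and a parametric censoring law (Deresa and Van Keilegom, 2024).

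Two recent papers treat the generator as an unknown function. Tedesco (2026) identifies a strict Archimedean survival copula by means of an excluded covariate. Jimenez and Laverny (2026) need no covariate and identify bounded generators with $\varphi'(1-)<0$, but they require both margins to lie in parametric families. They recover the margins first, after which the copula is known along a known curve. If $F_X$ is unspecified, neither this curve nor the values of the copula on it are known. To our knowledge, no earlier result identifies both a nonparametric generator and a nonparametric margin from (1.1) without covariates.

In Section 2, we derive the equations satisfied by two models that yield the same observations. They already show that the independence of $Z$ and $\Delta$ is not needed in the theorem of Schwarz et al.

In Section 3, we remove the other two restrictions. Our main result, Theorem 3.4, concerns a smooth generator with log-convex $|\varphi'|$, bounded or not. It identifies this generator, together with $F_X$, among all generators for which $\varphi''/\varphi'$ has a limit at $1$. The Gumbel and Joe families are covered by a separate comparison theorem, and in many cases $F_Y$ need only be known up to parameters. We also construct two bounded $C^\infty$ generators that cannot be distinguished. Hence the class of Jimenez and Laverny is no longer identifiable once a margin is free, and the shape condition cannot simply be dropped.

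In Section 4, we treat the simpler situation in which the survival copula is Archimedean. Section 5 discusses what remains open.

## 2 The distribution of the observations

Let $\Omega$ be the set of continuous, convex, strictly decreasing functions $\varphi:[0,1]\to[0,\infty]$ with $\varphi(1)=0$. Such a generator defines the copula
$$C(u,v)=\varphi^{-1}\big((\varphi(u)+\varphi(v))\wedge\varphi(0)\big).$$
Let $\mathcal F$ be the set of continuous distribution functions that vanish at $0$ and increase strictly on $[0,\infty)$. A *model* is a triple $(\varphi,F_X,F_Y)\in\Omega\times\mathcal F^2$, with
$$\mathbb P[X\le x,Y\le y]=C(F_X(x),F_Y(y)).$$
No densities are assumed. Two models are *equivalent* if they give the same law of $(Z,\Delta)$. They *coincide* if their margins agree and their generators are proportional. A class of models is *identifiable* if equivalent members coincide.

It is convenient to reflect the unit interval. Put $f(s):=\varphi(1-s)$, let $k$ be the right derivative of $f$, and let $\ell:=\log k$. On $(0,1)$, the function $\ell$ is finite, nondecreasing and right-continuous. We write $h:=\ell'$ where this derivative exists, and
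$$x\oplus y:=1-C(1-x,1-y)=f^{-1}\big((f(x)+f(y))\wedge f(1)\big).$$

We replace time $t$ by $b=1-F_Y(t)$, so that $b\downarrow0$ corresponds to $t\to\infty$, and define
$$a(b):=1-F_X(t),\qquad w(b):=a(b)\oplus b,\qquad g(b):=w(b)-a(b).$$
For given $F_Y$, choosing $F_X$ amounts to choosing the increasing homeomorphism $a$ of $[0,1]$. Let $b^*$ be the first point at which $w=1$, so that $b^*<1$ exactly when $\varphi$ is bounded. Then $w$ is an increasing homeomorphism from $[0,b^*]$ onto $[0,1]$, and $w>a\vee b$ on $(0,1)$. Finally, put
$$r(b):=\frac{k(b)}{k(w(b))},\qquad q(b):=\frac{k(a(b))}{k(w(b))}\qquad(0<b<b^*),$$
and $r=q=0$ on $[b^*,1)$. The argument $b$ is often omitted, and $da$, $dw$ denote Stieltjes measures.

**Lemma 2.1.** *We have $\mathbb P[Z>t]=b-g(b)$ and*
$$\mathbb P[Z>t,\Delta=0]=\int_0^b(1-r(y))\,dy,\qquad \mathbb P[Z>t,\Delta=1]=\int_0^b(1-q)\,da.\tag{2.1}$$
*Consequently,*
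$$dw=r\,db+q\,da.\tag{2.2}$$

*Proof.* The uniform variables $A=1-F_X(X)$ and $B=1-F_Y(Y)$ satisfy $\mathbb P[A\ge x,B\ge y]=1-x\oplus y$. Hence $\mathbb P[Z>t]=\mathbb P[A<a,B<b]=a+b-w$.

The Lipschitz function $y\mapsto x\oplus y$ has right derivative $R(x,y)=k(y)/k(x\oplus y)$ if $x\oplus y<1$, and $R(x,y)=0$ otherwise. For a step function $a_n$ with values in $[0,1]$, it follows that
$$\mathbb P[A>a_n(B),B<b]=\mathbb P[A\ge a_n(B),B<b]=\int_0^bR(a_n(y),y)\,dy.$$
The function $R(\cdot,y)$ is continuous at $a(y)$ unless $y=b^*$ or $k$ jumps at $w(y)<1$. This excludes only countably many $y$. Approximating $a$ from above and below by step functions, we obtain by dominated convergence
$$\mathbb P[A>a(B),B<b]=\mathbb P[A\ge a(B),B<b]=\int_0^br(y)\,dy.\tag{2.3}$$
In particular $\mathbb P[X=Y]=0$. Since $\{Z>t,\Delta=0\}=\{A<a(B),B<b\}$, the first formula in (2.1) follows. The second follows by exchanging the risks, and their sum gives (2.2). ∎

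We mark the quantities of a second model with the same $F_Y$ by a tilde, and we compare the two models through
$$p:=\tilde\ell-\ell\qquad\text{and}\qquad D:=a-\tilde a .$$
They coincide if and only if $p$ is constant and $D=0$.

**Lemma 2.2.** *Two models with the same $F_Y$ are equivalent if and only if $r=\tilde r$ and $g=\tilde g$. In this case $b^*=\tilde b^*$, $D=w-\tilde w$, and $D$ vanishes at $0$ and on $[b^*,1]$. Moreover, for $0<b<b^*$,*
$$p(\tilde w(b))=p(b)+\ell(w(b))-\ell(\tilde w(b)).\tag{2.4}$$
*If $b^-\in(0,b)$ is defined by $\tilde w(b^-)=\tilde a(b)$, then*
$$E(b):=\log\frac{q(b)}{\tilde q(b)}=p(b)-p(b^-)+\ell(a(b))-\ell\big(a(b)-D(b)+D(b^-)\big).\tag{2.5}$$

*Proof.* By Lemma 2.1, equivalence means that $g=\tilde g$ and that $r=\tilde r$ almost everywhere. By right-continuity, the latter then holds everywhere. Since $r>0$ exactly on $(0,b^*)$, the statements about $b^*$ and $D$ follow.

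The equality $r=\tilde r$ reads $\tilde\ell(\tilde w(b))=\ell(w(b))+p(b)$, which is (2.4). It also gives $E=p(b)+\ell(a)-\tilde\ell(\tilde a)$. Applying it at $b^-$ yields $\tilde\ell(\tilde a(b))=\ell(w(b^-))+p(b^-)$. As $w(b^-)=\tilde a(b)+D(b^-)$, this proves (2.5). ∎

**Remark 2.3.** For bounded generators, equivalent models share the point $(a(b^*),b^*)\in(0,1)^2$, and both satisfy $f(a(b^*))+f(b^*)=f(1)$. If $\varphi_\theta(u)/\varphi_\theta(0)$ is strictly monotone in $\theta$ for every $u\in(0,1)$, this determines $\theta$. Then $p=0$, and (2.4) gives $D=0$ provided the generator is strictly convex. This is the conclusion of Theorem 3.1 of Schwarz et al. (2013), without the independence of $Z$ and $\Delta$. Some proviso of this kind is needed for $F_X$: if $\varphi(u)=1-u$, then $Z$ is bounded and the upper tail of $F_X$ does not affect the data.

## 3 One unspecified margin

Until the end of the proof of Theorem 3.4, we consider two equivalent models $(\varphi,F_X,F_Y)$ and $(\tilde\varphi,\tilde F_X,F_Y)$. We assume that
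$$\varphi\text{ is twice continuously differentiable on }(0,1)\text{, with }\varphi''>0.\tag{3.1}$$
For the moment, $\tilde\varphi\in\Omega$ is arbitrary. Under (3.1), $\ell$ is strictly increasing, and $q$ is continuous on $(0,b^*)$ with values in $(0,1)$. By (2.1) we have $(1-q)\,da=(1-\tilde q)\,d\tilde a$. On $(0,b^*)$, this can be written as
$$dD=\delta\,d\tilde a,\qquad\delta:=\frac{q-\tilde q}{1-q}=\frac q{1-q}\big(1-e^{-E}\big).\tag{3.2}$$

### 3.1 Ordered generators

Our basic tool is that $D$ inherits monotonicity from $p$.

**Lemma 3.1.** *Let $0<\sigma\le1$. If $p$ is nondecreasing (nonincreasing) on $(0,\sigma)$, then $D$ is nondecreasing (nonincreasing) on $[0,\sigma\wedge b^*]$.*

*Proof.* Let $p$ be nondecreasing. For small $b$ we have $\tilde w(b)<\sigma$, so (2.4) gives $\ell(w)\ge\ell(\tilde w)$, that is, $D(b)\ge0$.

Suppose that $D(b_1)<m:=\max_{[0,b_1]}D$ for some $b_1<\sigma\wedge b^*$. Let $b_0$ be the last point of $[0,b_1]$ at which $D=m$. Then $b_0>0$, since otherwise $D$ would be negative on $(0,b_1]$. The function $G:=m-D$ vanishes at $b_0$ and is positive on $(b_0,b_1]$.

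For $b$ slightly larger than $b_0$, we have $p(b)\ge p(b^-)$, $D(b^-)\le m$ and $a+G<1$. Thus (2.5) yields
$$E\ge\ell(a)-\ell(a+G).$$
Since $\ell$ is locally Lipschitz, (3.2) gives $\delta\ge-LG$ for these $b$, with a constant $L$. Hence
$$G(b)\le L\int_{b_0}^bG\,d\tilde a .$$
On an interval $[b_0,b_2]$ with $L(\tilde a(b_2)-\tilde a(b_0))<1$, this forces $G=0$, a contradiction.

If $p$ is nonincreasing, take $m=\min_{[0,b_1]}D$ and $G=D-m$. Then $E\le\ell(a)-\ell(a-G)$ and $\delta\le LG$, with the same conclusion. ∎

Rivest and Wells (2001) used monotonicity of $\tilde\varphi'/\varphi'$ to compare the margins implied by two survival copulas. In our setting, this order gives identification.

**Theorem 3.2.** *Suppose that $\varphi$ satisfies (3.1) and that $\tilde\varphi'/\varphi'$ is monotone on $(0,1)$, where $\tilde\varphi'$ is the left derivative. Then the two equivalent models coincide.*

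*Proof.* The function $p$ is monotone, so $D$ is monotone on $[0,b^*]$ by Lemma 3.1. It vanishes at both ends, hence everywhere. Now (2.4) gives $p(w(b))=p(b)$, so the monotone function $p$ is constant on each interval $(b,w(b))$ with $0<b<b^*$. These open intervals cover $(0,1)$, and therefore $p$ is constant. ∎

**Example 3.3.** Write $\chi:=\varphi''/|\varphi'|$, so that $h(s)=\chi(1-s)$. The theorem applies whenever $\chi-\tilde\chi$ does not change sign. For the Gumbel and Joe families with $\theta\ge1$, we have respectively
$$\chi(u)=\frac1u\Big(1+\frac{\theta-1}{-\log u}\Big),\qquad\chi(u)=\frac1{1-u}\Big(\frac{\theta}{1-(1-u)^\theta}-1\Big).$$
Both expressions increase with $\theta$. For known $F_Y$, the pair $(\theta,F_X)$ is therefore identifiable in either family.

### 3.2 Generators with log-convex derivative

Two members of a nonparametric class need not be ordered. We show that, under a shape condition on just one of them, equivalence forces them to be.

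Call a generator *regular* if it is twice continuously differentiable on some interval $(1-\varepsilon,1)$ and
$$\kappa(\varphi):=\lim_{u\uparrow1}\frac{\varphi''(u)}{|\varphi'(u)|}$$
exists in $[0,\infty]$. Away from $1$, such a generator may have corners and linear pieces. Call a generator *smooth* if it is three times continuously differentiable on $(0,1]$, with $\varphi'<0$ and $\varphi''>0$ there. Smooth generators are regular, with $0<\kappa<\infty$. Let
$$\Omega_{\rm lc}:=\{\varphi\in\Omega\mid\varphi\text{ is smooth and }\log|\varphi'|\text{ is convex}\}.$$

**Theorem 3.4.** *Let $(\varphi,F_X,F_Y)$ and $(\tilde\varphi,\tilde F_X,F_Y)$ be equivalent models, with $\varphi$ smooth and $\tilde\varphi$ regular. They coincide under either of the following conditions:*

*(a) $\varphi\in\Omega_{\rm lc}$;*

*(b) $\kappa(\varphi)=\kappa(\tilde\varphi)$.*

*In particular, if $F_Y$ is known, the copula and $F_X$ are identifiable as $(\varphi,F_X)$ ranges over $\Omega_{\rm lc}\times\mathcal F$.*

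*Proof.* We use twice that $\tilde w(\sigma\wedge b^*)>\sigma$ for $0<\sigma<1$.

Assume (b). By Lemma A.1, $p$ is constant on some interval $(0,\sigma)$. Take $\sigma\le1$ maximal. Lemma 3.1, applied in both directions, gives $D=0$ on $[0,\sigma\wedge b^*]$. By (2.4), $p$ is then constant on $(0,\tilde w(\sigma\wedge b^*))$. Hence $\sigma=1$, and the models coincide.

Now assume (a). By the first part, we may suppose that $\kappa(\varphi)\ne\kappa(\tilde\varphi)$. Then $p'=\tilde h-h$ has a constant sign near $0$. Suppose that it is positive, and let $(0,\sigma)$ be the largest interval on which $p$ is nondecreasing. By Lemma 3.1, $D$ is nonnegative and nondecreasing on $[0,\sigma\wedge b^*]$. Equation (2.4) reads
$$p(\tilde w(b))=p(b)+\big[\ell(\tilde w(b)+D(b))-\ell(\tilde w(b))\big].$$
Since $\ell$ is increasing and convex, $\ell(y+z)-\ell(y)$ is nondecreasing in both $y$ and $z\ge0$. The right-hand side is therefore nondecreasing on $(0,\sigma\wedge b^*)$. Thus $p$ is nondecreasing on $(0,\tilde w(\sigma\wedge b^*))$, which forces $\sigma=1$.

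If $p'$ is negative near $0$, let $(0,\sigma)$ be the largest interval on which $p$ is nonincreasing. Then $D\le0$ and $|D|$ is nondecreasing on $[0,\sigma\wedge b^*]$. The bracket equals $-[\ell(w+|D|)-\ell(w)]$, which is nonincreasing, and again $\sigma=1$.

In both cases $p$ is monotone on $(0,1)$, and Theorem 3.2 applies. ∎

**Example 3.5.** The members of $\Omega_{\rm lc}$ are, up to a constant factor, the functions
$$\varphi(u)=\int_u^1\exp\Big(\int_x^1\chi(y)\,dy\Big)dx,$$
where $\chi$ is an arbitrary positive, nonincreasing $C^1$ function on $(0,1]$. The Clayton family ($\theta>-1$, including independence), the Frank family ($\theta\ne0$) and the Ali–Mikhail–Haq family ($|\theta|<1$) correspond respectively to
$$\chi(u)=\frac{1+\theta}u,\qquad\chi(u)=\frac\theta{1-e^{-\theta u}},\qquad\chi(u)=\frac1u+\frac\theta{1-\theta+\theta u}.$$
The family itself therefore need not be specified in advance. Nor can any of these copulas be confused with a different copula from the Gumbel or Joe family, since those generators are regular.

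Exact knowledge of $F_Y$ can often be relaxed by the boundary argument of Czado and Van Keilegom (2023). Call $\mathcal G\subset\mathcal F$ *separated at zero* if two members $F,\tilde F$ are equal whenever $dF=\gamma\,d\tilde F$ near $0$ with $\gamma(t)\to1$ as $t\downarrow0$. The Weibull and log-normal families have this property (see Jimenez and Laverny, 2026, Section 2.4).

**Corollary 3.6.** *Let $\mathcal G$ be separated at zero. Let $\Phi$ consist of those $\varphi\in\Omega_{\rm lc}$ that are bounded or for which $u|\varphi'(u)|$ has a limit $c\in(0,\infty)$ as $u\downarrow0$. Then the class $\Phi\times\mathcal F\times\mathcal G$ is identifiable.*

*Proof.* By (2.1), $\mathbb P[Z\in dt,\Delta=0]=(1-r)\,dF_Y(t)$. If $r\to0$ as $t\downarrow0$ in every model of the class, then equivalent models have the same $F_Y$, and Theorem 3.4 applies.

For bounded $\varphi$, we have $r=0$ for small $t$. Otherwise, put $u=F_X(t)$, $v=F_Y(t)$ and $C=C(u,v)$. For small $t$,
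$$\varphi(u)=\varphi(C)-\varphi(v)\le2c\log(v/C).$$
Since $\varphi(u)\to\infty$, we obtain $r=\varphi'(v)/\varphi'(C)\sim C/v\to0$. ∎

The class $\Phi$ is still infinite-dimensional and contains the Frank and Ali–Mikhail–Haq families.

### 3.3 Smooth generators that cannot be identified

By Theorem 3.4(b), the observations and $F_Y$ determine a smooth model up to the single number $\kappa$. Without a shape condition, this number can remain undetermined.

**Theorem 3.7.** *For every $F_Y\in\mathcal F$, there are equivalent models $(\varphi,F_X,F_Y)$ and $(\tilde\varphi,\tilde F_X,F_Y)$ with different copulas and $F_X\ne\tilde F_X$, such that both generators are smooth and belong to $C^\infty[0,1]$.*

*Proof.* We construct a family of solutions of $r=\tilde r$ and $g=\tilde g$ on an initial interval, arrange that $D$ returns to zero, and cut the generators off at that point.

*A reference solution.* Take $K$, $\alpha$ and $\beta$ from Lemma A.2, and solve $f'=K(f)$ with $f(0)=0$. For $0\le x\le13/2$, put
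$$a=f^{-1}(\alpha(x)),\qquad b=f^{-1}(\beta(x)),\qquad w=f^{-1}(x).$$
Then $a$ and $w$ are $C^\infty$ functions of $b$ on an interval $[0,\bar b]$, they have positive derivatives, and $f(w)=f(a)+f(b)$. Define $\ell,g,r,q$ by the formulas of Section 2, and note that $\ell'=K'(f)>0$.

Let $b_1$ correspond to $x=1$. For $s\le w(b_1)$ we have $f(s)=-\log(1-s)$. Hence $r=1-a$, $q=1-b$ and $g=b(1-a)$ on $[0,b_1]$.

*A family of solutions.* For $\tau$ close to $1$, consider the equations
$$\big(1-re^{\ell_\tau(a_\tau)-\ell_\tau(b)}\big)a_\tau'=(1-q)a',\qquad\ell_\tau(w_\tau)=\ell_\tau(b)-\log r,\tag{3.3}$$
where $w_\tau:=a_\tau+g$. On $[0,b_1]$, they are solved by $a_\tau=a/\tau$ and $\ell_\tau(s)=-\log(1-\tau s)$.

Choose $b_1<\dots<b_n=\bar b$ with $a(b_{j+1})\vee b_{j+1}<w(b_j)$. Once the solution has been constructed up to $b_j$, the function $\ell_\tau$ is known on $[0,w_\tau(b_j)]$. The first equation in (3.3) is then an ordinary differential equation for $a_\tau$ on $[b_j,b_{j+1}]$, and the second extends $\ell_\tau$ up to $w_\tau(b_{j+1})$.

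For $\tau=1$, this procedure returns $a$ and $\ell$. By smooth dependence on parameters, all of the finitely many steps can be carried out for $\tau$ close to $1$. The solution is $C^\infty$ jointly in $\tau$ and its argument, and $a_\tau'$, $w_\tau'$ and $\ell_\tau'$ are positive. There is no loss of smoothness at $b_j$, because the same equations hold on both sides of it.

Let $f_\tau(s):=\int_0^se^{\ell_\tau}$. Since $g'=r-(1-q)a'$, equations (3.3) give $f_\tau'(w_\tau)w_\tau'=f_\tau'(a_\tau)a_\tau'+f_\tau'(b)$. Therefore
$$f_\tau(w_\tau)=f_\tau(a_\tau)+f_\tau(b).\tag{3.4}$$

*A change of sign.* At $\tau=1$, put $\Pi(f(s)):=\partial_\tau\ell_\tau(s)$ and $Q(x):=-\partial_\tau a_\tau=-\partial_\tau w_\tau$. Then $\Pi(x)=e^x-1$ on $[0,1]$, and $\partial_\tau f_\tau(s)=\int_0^{f(s)}\Pi$. Differentiating the second equation of (3.3) and equation (3.4) with respect to $\tau$ gives exactly the system (A.6). By Lemma A.2, $Q$ takes a negative value.

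For $\tau>1$ close to $1$, the difference $a-a_\tau$ is thus positive on $(0,b_1]$ and negative at some later point. It vanishes at some $b_0>0$. Put $S:=w(b_0)=w_\tau(b_0)$.

*The two models.* Define $\varphi(u):=f(S(1-u))$ and $\tilde\varphi(u):=f_\tau(S(1-u))$. The curves $b\mapsto a(Sb)/S$ and $b\mapsto a_\tau(Sb)/S$ on $[0,b_0/S]$ end at the same point of $(0,1)^2$. Continue both linearly to $(1,1)$, and let them define $F_X$ and $\tilde F_X$.

By (3.3) and (3.4), both models have $b^*=b_0/S$ and the same functions $r$ and $g$. They are equivalent by Lemma 2.2. The two curves differ near $0$, and $\kappa(\varphi)=S\ne\tau S=\kappa(\tilde\varphi)$. ∎

## 4 Survival copulas

Many authors instead assume that
$$\mathbb P[X>x,Y>y]=C(1-F_X(x),1-F_Y(y)).\tag{4.1}$$
In this section, put $b=F_Y(t)$ and $a(b)=F_X(t)$, and define $w$, $r$ and $b^*$ from $a$ as before. The pair $(F_X(X),F_Y(Y))$ has the law of $(A,B)$ in the proof of Lemma 2.1. By (2.3),
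$$\mathbb P[Z\le t]=w(b),\qquad\mathbb P[Z\le t,\Delta=0]=\int_0^br(y)\,dy.\tag{4.2}$$
Now $w$ is observable, which makes the problem linear. Two models with the same $F_Y$ are equivalent if and only if
$$w=\tilde w\qquad\text{and}\qquad p\circ w=p\ \text{ on }(0,b^*).\tag{4.3}$$

An invariance equation of this form arises in Tedesco (2026) from comparing two covariate groups. That paper and Jimenez and Laverny (2026) both obtain counterexamples from periodic perturbations. The next result says exactly when such perturbations exist here. Call a measure $\nu$ on $(0,1)$ *invariant* if $\nu((w(x),w(y)])=\nu((x,y])$ for $0<x<y<b^*$.

**Theorem 4.1.** *Assume (4.1) and let $F_Y$ be known. Every model equivalent to $(\varphi,F_X,F_Y)$ has the same copula if and only if there is no invariant measure $\nu\neq0$ with $0\le\nu\le d\ell$. In that case, $F_X(t)$ is determined for all $t$ with $\mathbb P[Z>t]>0$.*

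*Proof.* Since $w$ has no fixed point in $(0,1)$, every orbit under $w$ and $w^{-1}$ meets each interval $(b,w(b)]$, $0<b<b^*$, exactly once. A locally finite invariant measure gives all these intervals the same mass.

Suppose that (4.3) holds with $p$ nonconstant. Then $p$ is not monotone, so the negative part of $dp$ is nonzero. This negative part is invariant, and it is at most $d\ell$ because $dp=d\tilde\ell-d\ell$.

Conversely, let $\nu$ be as in the statement, and put $m:=\nu((b,w(b)])>0$. Let $\nu'$ give mass $m$ to each point of one orbit, chosen so that $\nu'\ne\nu$. Take a right-continuous $p$ with $dp=\nu'-\nu$. Then $p$ is nonconstant and satisfies $p\circ w=p$, so it is bounded. Since $\ell+p$ is nondecreasing, $\tilde f(s):=\int_0^se^{\ell+p}$ defines a generator.

Define $\tilde a$ on $[0,b^*)$ by
$$\tilde f(\tilde a(b)):=\tilde f(w(b))-\tilde f(b)=\int_0^be^{p}\,d(f\circ a).$$
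This function is continuous and strictly increasing. If $\varphi$ is unbounded, it tends to $1$ as $b\uparrow b^*=1$. Otherwise its limit at $b^*<1$ is less than $1$, and we continue it linearly to $(1,1)$. The resulting model satisfies (4.3) and has a different copula.

The last assertion follows from $f(a)=f(w)-f(b)$ on $(0,b^*)$. ∎

**Corollary 4.2.** *Assume (4.1). If $F_Y$ is known and $\sup r=1$, in particular if $\varphi'(1-)<0$, then the copula is identified among all Archimedean copulas, and $F_X$ is identified on the support of $Z$. Within the class of generators with $\varphi'(1-)<0$, it suffices to know that $F_Y$ lies in a given family separated at zero.*

*Proof.* For an invariant $\nu\le d\ell$, the common mass of the intervals $(b,w(b)]$ is at most $\ell(w(b))-\ell(b)=-\log r(b)$ for every $b$. Hence $\nu=0$ if $\sup r=1$. If $\varphi'(1-)<0$, then $r\to1$ as $b\downarrow0$. Since $\mathbb P[Z\in dt,\Delta=0]=r\,dF_Y(t)$ by (4.2), this limit also determines $F_Y$ within a family separated at zero. ∎

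Compared with Theorem 1 of Jimenez and Laverny (2026), the corollary requires neither a bounded generator nor a model for $F_X$.

## 5 Discussion

One known margin is enough to identify both the other margin and an Archimedean generator from an infinite-dimensional class. The appropriate class depends on how the copula enters the model. For survival copulas, a nonzero slope at $1$ suffices. For copulas of the distribution functions, the setting of Schwarz et al. (2013), even $C^\infty$ generators can leave one scalar undetermined, and log-convexity of $|\varphi'|$ removes this ambiguity.

We do not claim that log-convexity is necessary for a particular generator to be identified. We have also not settled whether the regularity of the competing generator can be omitted in Theorem 3.4(a). For Gumbel and Joe copulas, Section 3 excludes competitors that are ordered with them or belong to $\Omega_{\rm lc}$, but not all regular competitors.

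Finally, the proofs in Section 3 use the whole time axis. The order between two generators is established as $t\to\infty$, and it is contradicted at early times. Estimation, especially under limited follow-up, will therefore need separate arguments.

## A Appendix

**Lemma A.1.** *Under the assumptions of Theorem 3.4(b), $p$ is constant on some interval $(0,s_0)$.*

*Proof.* Let $\kappa\in(0,\infty)$ be the common limit. Near $0$, the functions $h$ and $\tilde h$ are continuous with values in $[\kappa/2,2\kappa]$, and $h$ is Lipschitz. Moreover, $p'=\tilde h-h$ tends to $0$. Since $1-q\sim\kappa g\sim1-\tilde q$ as $b\downarrow0$, the continuous function $\delta$ also tends to $0$. We prove a maximum principle for the pair $(p',\delta)$. Throughout, $v:=\tilde w(b)$.

*Step 1: estimates.* There is a constant $c\ge1$ such that, for all small $b$,
$$b/c\le g\le b,\qquad 1/r\le e^{c(v-b)},\qquad1/\tilde q\le e^{cb},\tag{A.1}$$
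$$|h(w)-h(v)|\le c\int_b^v|p'|,\qquad|\log(h(s)/\kappa)|\le cv\quad(0<s\le w),\tag{A.2}$$
$$|\delta(b)|\le\frac{e^{cb}}{g(b)}\Big(\int_{b^-}^b\frac{|p'(y)|}{h(a(b))}\,dy+\int_{b^-}^b|\delta|\,d\tilde a\Big).\tag{A.3}$$

For (A.1), note that $g\le b$ by Lemma 2.1, and that $k(w)g\ge f(w)-f(a)=f(b)\ge k(0+)b$. The other two bounds follow from $r=\tilde r$ and $\tilde h\le2\kappa$.

By (2.4), $\frac\kappa2|w-v|\le\int_b^v|p'|$, and in particular $w\le2v$ for small $b$. As $h$ is Lipschitz, this gives (A.2).

For (A.3), take $b$ so small that $|\delta|\le1$ and $\tilde q\ge1/2$ on $(0,b]$. By (3.2) and (2.2),
$$|D(b)-D(b^-)|\le\int_{b^-}^b|\delta|\,d\tilde a\le2\big(\tilde w(b)-\tilde w(b^-)\big)=2g.$$
Within distance $2g$ of $a$, we have $h=h(a)(1+O(b))$. Consequently $1-q=h(a)g(1+O(b))$, and (2.5) gives
$$|E|\le\int_{b^-}^b|p'|+h(a)(1+O(b))\int_{b^-}^b|\delta|\,d\tilde a.$$
Since $|q-\tilde q|\le|E|$, this proves (A.3).

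Next, take Stieltjes differentials in (2.4) and use $dw=d\tilde w+\delta\,d\tilde a$. This yields
$$\big(p'(v)-h(w)+h(v)\big)\,d\tilde w=p'(b)\,db+h(w)\delta\,d\tilde a .$$
Comparing with $d\tilde w=r\,db+\tilde q\,d\tilde a$, we obtain
$$|p'(v)|\le\max\Big\{\frac{|p'(b)|}{r},\frac{h(w)|\delta|}{\tilde q}\Big\}+c\int_b^v|p'|\tag{A.4}$$
almost everywhere with respect to $d\tilde w$. Both sides are continuous and $\tilde w$ is strictly increasing, so (A.4) holds for all small $b$.

*Step 2: weights.* Put $\Lambda:=25c^2$. Choose $s_0\le1/(\Lambda+5c)$ so that Step 1 applies whenever $\tilde w(b)\le s_0$. Let $M\geq 0$ be the smallest number such that
$$|p'(s)|\le Me^{(\Lambda+5c)s}\quad(0<s\le s_0),\qquad\kappa|\delta(b)|\le Me^{\Lambda\tilde w(b)}\quad(0<\tilde w(b)\le s_0).\tag{A.5}$$
Suppose that $M>0$. Since $p'$ and $\delta$ are continuous and tend to $0$ at $0$, equality holds somewhere in (A.5). We show that both inequalities are in fact strict.

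*Step 3: the bound on $\delta$.* For $y\in[b^-,b]$, we have $v\le\tilde w(y)+g(b)\le(\tilde w(y)-y)+2b$. By (A.1), (A.2) and $\Lambda\ge2c$,
$$\frac{\kappa|p'(y)|}{h(a(b))\,r(y)}\le Me^{(\Lambda+5c)y+cv+c(\tilde w(y)-y)}\le Me^{\Lambda\tilde w(y)+7cb}.$$
The last expression also bounds $\kappa|\delta(y)|/\tilde q(y)$. Inserting both bounds into (A.3) and using (2.2), we find
$$\kappa|\delta(b)|\le\frac{Me^{8cb}}g\int_{v-g}^ve^{\Lambda s}\,ds\le Me^{\Lambda v+8cb-\Lambda g/3}<Me^{\Lambda v}.$$
Here we used $(1-e^{-x})/x\le e^{-x/3}$ for $0<x\le1$, and $\Lambda g\ge25cb$.

*Step 4: the bound on $p'$.* Put $x:=c(v-b)\in(0,1/3]$. By (A.1), (A.2) and (A.5),
$$\frac{|p'(b)|}r\le Me^{(\Lambda+5c)v-(\Lambda+4c)(v-b)},\qquad\frac{h(w)|\delta|}{\tilde q}\le Me^{(\Lambda+5c)v-3cv}.$$
Both are at most $Me^{(\Lambda+5c)v-3x}$. Hence (A.4) gives
$$|p'(v)|\le Me^{(\Lambda+5c)v}\big(e^{-3x}+x\big)<Me^{(\Lambda+5c)v}.$$
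Every point of $(0,s_0]$ is of the form $v=\tilde w(b)$, so both inequalities in (A.5) are strict. This contradiction shows that $M=0$. ∎

**Lemma A.2.** *There are $C^\infty$ functions $K$ and $\alpha$ on $[0,13/2]$, with $K'>0$ and $0<\alpha'<1$, and with $K(x)=e^x$ and $\alpha(x)=x/2$ on $[0,1]$, that have the following property. Put $\beta(x):=x-\alpha(x)$. The system*
$$\begin{aligned}\Pi(x)&=\Pi(\beta(x))+K'(x)Q(x),\\ \big(K(x)-K(\alpha(x))\big)Q(x)&=\int_{\alpha(x)}^x\Pi-\int_0^{\beta(x)}\Pi\end{aligned}\tag{A.6}$$
*has a unique continuous solution with $\Pi(x)=e^x-1$ on $[0,1]$, and $Q$ is negative somewhere in $(1,13/2)$.*

*Proof.* At first, allow $K\in C^1$ and continuous nondecreasing $\alpha$ and $\beta$, with the prescribed values on $[0,1]$ and with $K(x)>K(\alpha(x))$ for $x>0$. For $x\ge1$ we have $\beta(x)\le x-1/2$. After eliminating $Q$, the system is therefore a linear Volterra equation of the second kind on each successive interval of length $1/2$. It has a unique continuous solution. By Gronwall's inequality, this solution depends continuously, in the uniform norm, on $(K,\alpha)\in C^1\times C^0$.

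It thus suffices to find such a pair with $K'\ge0$, with $\alpha$ piecewise linear with slopes in $[0,1]$, and with $Q(13/2)<0$. A sufficiently close smooth approximation then has all the required properties.

Let $\alpha(x)$ equal $x/2$ on $[0,2]$, $1$ on $[2,4]$, and $x-3$ on $[4,13/2]$. Let $K(0)=1$ and $K'=\eta+N\zeta$, with a constant $N>0$. Here $\eta$ is continuous, equals $e^x$ on $[0,2]$, is positive on $[0,4)$ and vanishes on $[4,13/2]$. The function $\zeta\ge0$ is continuous, is supported in $(2,5/2)$ and has integral $1$. Since $\alpha(x)<x\wedge4$, we have $K(x)>K(\alpha(x))$ for $x>0$.

The solution can be written down on each of the three pieces.

- On $[0,2]$, it is $\Pi(x)=e^x-1$ and $Q(x)=1-e^{-x/2}$.
- On $[2,4]$, it is $Q=Q_0:=1-e^{-1}$ and $\Pi(x)=\Pi(x-1)+Q_0K'(x)$. Indeed, both sides of the second equation in (A.6) then have derivative $Q_0K'(x)$.
- On $[4,13/2]$, the first equation gives $\Pi(x)=\Pi(3)$.

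Altogether,
$$\Pi(x)=\Pi_0(x)+NQ_0\big(\zeta(x)+\zeta(x-1)\big),$$
where $\Pi_0$ does not depend on $N$. At $x=13/2$, the right-hand side of the second equation in (A.6) equals
$$\int_{7/2}^{13/2}\Pi_0-\int_0^3\Pi_0-NQ_0,$$
which is negative for large $N$. ∎
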